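\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\xr}{\mathbf{x}}
\newcommand{\qlbr}{\mathbf{qlb}}
\newcommand{\vol}{\mathrm{vol}}

\title{Quasi Branch and Bound in High Dimensions:\\ Pathwidth and Smoothed Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch and bound algorithms suffer from exponential dependence on the dimension $d$, and from the clustering problem near degenerate minimizers. We show that for a large class of sparse problems, quasi branch and bound avoids both once the linear part of the objective is randomly perturbed. The objective is a sum of arbitrary non-convex terms, and its second derivatives are bounded from above by $L$. The perturbation has size $\sigma$.

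For chains, in which each term couples two consecutive blocks of $w$ variables, we give a derivative free algorithm which certifies an $\epsilon$-optimal solution after $d\cdot O(1+L/\sigma)^w\log(2dL/\epsilon)$ term evaluations in expectation. We prove a matching lower bound. Without the perturbation, order $d^{w+1}\epsilon^{-w}$ evaluations are necessary.

We then determine how far this extends. A minor-closed class of sparsity graphs admits a bound of the form $d\cdot\mathrm{poly}(L/\sigma,\log(dL/\epsilon))$ if and only if it has bounded pathwidth. Bounded treewidth, the usual condition for dynamic programming, is not sufficient: there the exponent of $d$ must grow linearly with the width.
\end{abstract}

\section{Introduction}
This paper studies guaranteed global minimization of a function over a $d$-dimensional cube, when $d$ is large and the function is a sum of terms with few variables each. A typical example is estimation of a trajectory $x_1,\ldots,x_n\in\RR^w$ with non-linear dynamics and unknown correspondences. Here $w$ is small, $d=nw$ is large, and there can be exponentially many local minima.

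\emph{Branch and bound (BnB)} algorithms are normally restricted to small $d$. This includes the \emph{quasi branch and bound (qBnB)} algorithms of Dym and Kovalsky \cite{DK} and Dym \cite{Dym}, whose bounds only need to hold on boxes containing a minimizer. Their second order version reaches accuracy $\epsilon$ after $O(\log(1/\epsilon))$ evaluations. However, this requires non-degenerate minimizers, and the hidden constant depends on the instance and can be exponential in $d$. Dynamic programming on a uniform grid has the opposite weakness. For a trajectory it needs about $n(d/\epsilon)^w$ evaluations, and in the worst case this cannot be improved.

Our starting point is a feature of the constrained-qBnB(2) rule of \cite{Dym}. Its bound is one function value minus a sum of one-dimensional corrections, so it is as sparse as the objective. The smallest bound among exponentially many boxes can therefore be found by a shortest path computation. We use this to study the \emph{smoothed} complexity of the problem: an adversary chooses $f$, and we minimize $f(x)-p^Tx$, where the coordinates of $p$ are random and of size $\sigma$.

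Our first result determines the smoothed complexity of chains, such as the trajectory problem (Theorems~\ref{thm:chain} and~\ref{thm:chainlower}). For large $L/\sigma$ and small $\epsilon$ it is
$$ n\cdot\Theta(L/\sigma)^{w}\,\log(1/\epsilon) $$
evaluations, with absolute constants. Thus $n$ coupled non-convex terms cost essentially as much as $n$ unrelated terms. No non-degeneracy or weak coupling is assumed. The running time is at most quadratic in the number of evaluations, so its exponent in $d$ is also independent of $w$.

Our second result identifies the sparsity patterns with this behavior. A bound which is linear in $d$, up to logarithms, holds whenever the pathwidth is bounded (Theorem~\ref{thm:path}). It fails on trees, and at treewidth $2w-1$ one may need $d^{1+w/8}$ evaluations (Theorem~\ref{thm:tree}). Among minor-closed classes, bounded pathwidth is therefore exactly the right condition (Corollary~\ref{cor:dichotomy}).

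The main difficulty is that errors accumulate. On a box with edges of length $h$, a second order bound has error about $Ldh^2$. This hides distances up to $\sqrt d\,h$ in every coordinate, and so creates clusters of size $d^{\Theta(w)}$. To avoid them we must compare the error of each term with a local share of the optimality gap. We show that on a chain there is a share which is small only at approximate fixed points of alternating minimization between two neighboring blocks. An isolation lemma, derived from the Blaschke--Santal\'o inequality, shows that such points are rare. The algorithm cannot compute these shares, but it spends half of its work where they are small.

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:background} defines the model and reviews earlier work. Section~\ref{sec:tools} proves two basic inequalities. Section~\ref{sec:chain} treats chains, Section~\ref{sec:path} treats bounded pathwidth, and Section~\ref{sec:lower} contains the lower bounds.

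\section{Background}\label{sec:background}
\subsection{Problem definition and notation}
We consider the problem
\begin{equation}\label{eq:problem}
F_*=\min_{x\in[0,1]^d}F(x),\qquad F(x)=f(x)-p^Tx,\qquad f(x)=\sum_{\alpha=1}^m f_\alpha(x_{I_\alpha}).
\end{equation}
The \emph{terms} $f_\alpha$ are continuous. The index sets $I_\alpha$ are non-empty and cover $\{1,\ldots,d\}$. A point $x$ is \emph{$\epsilon$-optimal} if $F(x)\le F_*+\epsilon$.

We assume that $f$ is \emph{$L$-semiconcave}, meaning that $f(x)-\frac L2\|x\|^2$ is concave. This holds if the gradient of $f$ is $L$-Lipschitz. Semiconcavity is preserved by taking minima, so it also holds for the conditionally Lipschitz differentiable functions $\min_yE(x,y)$ of \cite[Appendix B]{Dym}. Throughout, $0<\epsilon\le L$, and $\log$ has base $2$ unless indicated.

The \emph{interaction graph} joins two variables if they share a term. A \emph{path decomposition} is a sequence of sets of variables, called bags, such that every $I_\alpha$ lies in a bag, and the bags containing any given variable are consecutive. The graph has pathwidth less than $k$ if there is such a sequence with bags of size at most $k$.

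We call $f$ a \emph{chain function} if its variables form blocks $x_1,\ldots,x_n\in[0,1]^w$, with $n\ge2$, and its terms are $f_t(x_t,x_{t+1})$ for $1\le t<n$. If each term is $L/2$-semiconcave then $f$ is $L$-semiconcave, for every $n$.

\begin{definition}[perturbation]
A random vector $p$ is a \emph{$\sigma$-perturbation} if its coordinates are independent, and each has a log-concave density bounded by $1/\sigma$.
\end{definition}
Examples are Gaussians with standard deviation $\sigma$ and uniform variables on intervals of length $\sigma$. The function $f$ is fixed before $p$ is drawn. All guarantees refer to the perturbed objective $F$.

An algorithm is given $p,L,\epsilon$ and the index sets. An \emph{evaluation} returns the value of one term at one point.

\begin{definition}[certified algorithm]
An algorithm is \emph{certified} if it returns an $\epsilon$-optimal point for every $p$, every value of its random bits, and every $f$ with $C^2$ terms and $\|\nabla^2f\|\le L$.
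\end{definition}
Our algorithms are deterministic and are correct for all $L$-semiconcave $f$. Our lower bounds hold for all certified algorithms, even if an evaluation also returns all derivatives. Running times count real arithmetic operations and table look-ups.

\subsection{Branch and bound, sparsity and perturbations}
The classical analysis of the clustering problem \cite{DuK,WSB} counts the boxes which survive near a non-degenerate minimizer. For second order bounds their number per level stays bounded as $\epsilon\to0$. It depends on the conditioning, and is in general exponential in $d$. Generic linear perturbations make semi-algebraic problems non-degenerate \cite{DIL}, but this qualitative fact does not bound the work.

Sparsity is usually exploited through treewidth. Bienstock and Mu\~noz \cite{BM} approximate polynomial problems of bounded treewidth by linear programs whose size is a power of $1/\epsilon$, with an exponent growing with the width. Del Pia and Khajavirad \cite{DPK} study the role of treewidth in solving box-constrained quadratic programs exactly. The idea of computing an optimistic shortest path and refining along it is Raphael's coarse-to-fine dynamic programming \cite{Raphael}. Our algorithm is of this type; its refinement rule and complexity analysis are what we add.

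Smoothed analysis is due to Spielman and Teng \cite{ST}. In discrete optimization, Beier and V\"ocking \cite{BV} turn pseudo-polynomial algorithms into smoothed polynomial ones, by an argument related to the isolation lemma of \cite{MVV}. Lemma~\ref{lem:isolation} plays this role here. Cortild and Cartis \cite{CC} give smoothed bounds for local methods under random convex quadratic perturbations. We know of no earlier bound for certified global minimization of general chain functions which is nearly linear in $d$ and logarithmic in $1/\epsilon$.

\section{Quasi-lower bounds and near-minimizers}\label{sec:tools}
A dyadic interval of \emph{level} $j$ is an interval $[ih,(i+1)h]\subseteq[0,1]$ with $i$ an integer and $h=2^{-j}$. For such an interval $I$ of level at least $1$, put $D(I)=\{0\}$ if $0\in I$, put $D(I)=\{1\}$ if $1\in I$, and put $D(I)=I$ otherwise. For a product $\C$ of such intervals, define $D(\C)$ coordinatewise, and let $\xr(\C)$ be the center of $D(\C)$. This is the sampling rule of constrained-qBnB(2) \cite{Dym}. An interval of level $0$ is sampled at its midpoint.

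\begin{lemma}\label{lem:reflect}
Let $F$ be $L$-semiconcave and $x\in[0,1]^d$. Obtain $x'$ by replacing some of the coordinates $x_i$ by points of $D(I_i)$, where $I_i\ni x_i$ is dyadic of level at least $1$. Then
$$F(x')-F_*\le2\,(F(x)-F_*)+L\|x-x'\|^2.$$
\end{lemma}
\begin{proof}
The point $x''=2x-x'$ is feasible. Indeed, if $I_i=[0,h]$ then $x_i''=2x_i\in[0,1]$, and the case $1\in I_i$ is symmetric. Otherwise $x_i\in[h,1-h]$ and $|x_i-x_i'|\le h$. Semiconcavity gives $F(x')+F(x'')\le2F(x)+L\|x-x'\|^2$, and $F(x'')\ge F_*$.
\end{proof}
When $x$ is a minimizer this is the quasi-lower bound of \cite{Dym}, up to a factor of $2$.

The next lemma bounds, in $L^2$, the probability that a point is nearly optimal. It requires no smoothness.

\begin{lemma}[isolation]\label{lem:isolation}
Let $\psi$ be continuous on $[0,1]^a$, with $a\ge1$. Let $\lambda>0$, and let $S(p)$ be the set of $\lambda$-optimal points of $\psi(u)-p^Tu$. If $p$ is a $\sigma$-perturbation, then
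$$\int_{[0,1]^a}\PP\big(u\in S(p)\big)^2\,du\le\Big(\frac{70\lambda}{a\sigma}\Big)^a.$$
\end{lemma}
\begin{proof}
Let $\rho$ be the density of $p$. The integral equals $\EE\,\vol(S(p)\cap S(p'))$, where $p'$ is an independent copy of $p$. Substitute $p=q+s$ and $p'=q-s$. Log-concavity gives $\rho(q+s)\rho(q-s)\le\rho(q)^2$, so the integral is at most
\begin{equation}\label{eq:qs}
2^a\int\rho(q)^2\int\vol\big(S(q+s)\cap S(q-s)\big)\,ds\,dq.
\end{equation}
Write $\psi_q(u)=\psi(u)-q^Tu$. If $u\in S(q+s)\cap S(q-s)$, then for every $x\in[0,1]^a$,
$$|s^T(x-u)|\le\psi_q(x)-\psi_q(u)+\lambda.$$
The right hand side is therefore non-negative, so $u\in S(q)$. For $x\in S(q)$ it is at most $2\lambda$. Hence $|s^T(x-x')|\le4\lambda$ for all $x,x'$ in the convex hull $A$ of $S(q)$.

We may assume that $\vol\,S(q)>0$. Let $K=(A-A)/2$, and let $K^\circ$ be its polar body. We have shown that the inner integrand in \eqref{eq:qs} vanishes unless $s\in2\lambda K^\circ$, and that it is at most $\vol A$. The Brunn--Minkowski inequality gives $\vol A\le\vol K$. The Blaschke--Santal\'o inequality states that an origin-symmetric convex body satisfies $\vol K\cdot\vol K^\circ\le\omega_a^2$, where $\omega_a\le(2\pi e/a)^{a/2}$ is the volume of the unit ball (see \cite{Schneider} for both). So the inner integral is at most $(4\pi e\lambda/a)^a$. Finally, $\int\rho^2\le\sigma^{-a}$ and $8\pi e<70$.
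\end{proof}

\section{A qBnB algorithm for chains}\label{sec:chain}
We describe the algorithm in the generality needed in Section~\ref{sec:path}. Let
$$F(x)=\sum_{t=1}^{n-1}\varphi_t(x_t,x_{t+1})$$
be $L$-semiconcave, where the continuous functions $\varphi_t$ include the linear part. Each block has dimension at most $w$. We call the pair of blocks $t,t+1$ the \emph{link} $t$.

The algorithm stores \emph{table entries} $\hat\varphi_t(z)$. They are computed by a deterministic subroutine, and satisfy
$$\varphi_t(z)\le\hat\varphi_t(z)\le\varphi_t(z)+\epsilon_t,\qquad\sum_t\epsilon_t\le\epsilon/2.$$
We write $\hat F=\sum_t\hat\varphi_t$. A \emph{step} is one evaluation or the recording of one table entry, including those performed inside a subroutine. The subroutine may take any finite number of steps, and can be paused between them. For a chain function, $\hat\varphi_t=\varphi_t$ and an entry takes two steps.

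\subsection{The algorithm}
A \emph{dyadic cube} is a product of dyadic intervals of the same level. Its \emph{children} are the dyadic cubes of the next level inside it. In a block of dimension zero, a dyadic cube is a point labeled by a level $j$; it has edge length $2^{-j}$ and one child.

A \emph{cell} of link $t$ is a dyadic cube $A\times B$ in the variables $(x_t,x_{t+1})$. The cell of level $0$ is the \emph{root}. The \emph{pairs} of the cell are the pairs $(A',B')$ in which $A'$ is $A$ or a child of $A$, and $B'$ is $B$ or a child of $B$. A cell $E$ is \emph{closed} until the entries $\hat\varphi_t(\xr(A'),\xr(B'))$ have been computed for all its pairs, and is then \emph{open}. This computation is done separately for each cell. We denote the number of steps it takes by $\mathrm{cost}(E)\ge1$.

A \emph{box} is a product $\C=A_1\times\cdots\times A_n$ of dyadic cubes, with edge lengths $h_1,\ldots,h_n$. Its \emph{cell at link $t$} is the cell of edge length $\max\{h_t,h_{t+1}\}$ which contains $A_t\times A_{t+1}$. Block $t$ is a \emph{peak} if no neighboring block has a larger edge length.

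\begin{definition}[terminal box]
A box is \emph{legal} if each $(A_t,A_{t+1})$ is a pair of an open cell. It is \emph{terminal} if it is legal, and every peak belongs to a link at which the cell of the box is closed.
\end{definition}

Terminal boxes play the role of the leaves of the search tree. They are never listed. We set
\begin{equation}\label{eq:qlb}
W(\C)=\sum_{t=1}^nh_t^2,\qquad\qlbr(\C)=\hat F(\xr(\C))-\epsilon/2-Lw\,W(\C).
\end{equation}

\begin{lemma}\label{lem:terminal}
Suppose that all roots are open and that finitely many cells are open.
\begin{enumerate}
\item The terminal boxes cover $[0,1]^d$, and all their blocks have level at least $1$.
\item The minimum of $\qlbr$ over the terminal boxes is at most $F_*$.
\item A minimizing box can be found by a shortest path computation in an acyclic graph whose size is linear in the number of pairs of open cells.
\end{enumerate}
\end{lemma}
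\begin{proof}
1. Fix a point $x$ and start from the legal box $[0,1]^d$. In a legal box, neighboring levels differ by at most one. If the box is not terminal, some peak $t$ has open cells at all its links. Each such cell is the product of $A_t$ with the neighboring cube or its parent. So replacing $A_t$ by a child containing $x_t$ gives a legal box. There are finitely many legal boxes, so repeating this leads to a terminal box containing $x$. A block of level $0$ is a peak whose cells are roots, so it cannot occur in a terminal box.

2. Let $\C$ be a terminal box containing a minimizer. Lemma~\ref{lem:reflect} gives $F(\xr(\C))\le F_*+LwW(\C)$, and $\hat F\le F+\epsilon/2$.

3. Say that a link \emph{settles} one of its blocks if the other block is larger, or if the cell at this link is closed. A legal box is terminal exactly when every block is settled by one of its links. Take as vertices the triples $(t,A_t,\beta)$, where the bit $\beta$ records whether link $t-1$ settles block $t$. Paths start with $\beta=0$ and end with $\beta=1$, and a vertex with $\beta=0$ can only be left along a link which settles it. Each pair gives at most two edges, and \eqref{eq:qlb} is additive along the path.
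\end{proof}

\paragraph{Algorithm} Open all roots, and give every other cell zero \emph{credit}. Then repeat the following round.
\begin{enumerate}
\item Find a terminal box $\C$ which minimizes $\qlbr$, breaking ties by a fixed rule.
\item If $LwW(\C)\le\epsilon/2$, return $\xr(\C)$.
\item Let $W'$ be the sum of $h_t^2$ over the peaks of $\C$. For each peak $t$, let $E(t)$ be a closed cell of $\C$ at one of its links. Add $h_t^2/W'$ to the credit of $E(t)$.
\item For each closed cell whose credit has reached a new integer, perform one step of the computation which opens it.
\end{enumerate}
By Lemma~\ref{lem:terminal}, the returned point $y$ satisfies
\begin{equation}\label{eq:correct}
F(y)\le\hat F(y)\le F_*+\epsilon.
\end{equation}

\subsection{A deterministic bound}
\begin{definition}[local gaps and good cells]
Continuous functions $\gamma_t\ge0$ are \emph{local gaps} for $F$ if
$$\sum_{t=1}^{n-1}\gamma_t(x_t,x_{t+1})\le F(x)-F_*\qquad\text{for all }x.$$
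For a cell $E$ of link $t$, let $\bar\gamma(E)$ be the average of $\gamma_t$ over $D(E)$. A cell of edge length $h$ is \emph{good} if its level is between $1$ and $J=\lfloor\log_4(16nwL/\epsilon)\rfloor$, and $\bar\gamma(E)\le128Lwh^2$.
\end{definition}

\begin{proposition}\label{prop:charge}
For any local gaps, the algorithm terminates after
$$N\le\sum_{E\text{ root}}\mathrm{cost}(E)+4\sum_{E\text{ good}}\mathrm{cost}(E)$$
steps. When it has taken $N'\ge1$ steps, the time it has spent outside the subroutine is $\mathrm{poly}(w)\,N'^2$.
\end{proposition}
\begin{proof}
Consider a round which does not return. Write $y=\xr(\C)$ and $W=W(\C)$. Since $\qlbr(\C)\le F_*$ and $LwW>\epsilon/2$,
$$F(y)-F_*\le2LwW.$$
Every block which is not a peak has a neighbor with at least twice its edge length, and each block has at most two neighbors. Hence $W-W'\le W/2$, that is, $W\le2W'$.

The cell $E(t)$ has edge length $h_t$ and contains the corresponding two blocks of $y$. Consider the peaks in one residue class modulo $3$. Their cells involve disjoint blocks. Obtain $y'$ from $y$ by replacing these blocks by uniform random points of the sets $D(E(t))$. By the definition of local gaps and Lemma~\ref{lem:reflect},
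$$\sum_{t\text{ in the class}}\bar\gamma(E(t))\le\EE F(y')-F_*\le4LwW+2Lw\sum_{t\text{ in the class}}h_t^2.$$
Adding the three classes gives
$$\sum_{t\text{ peak}}\bar\gamma(E(t))\le12LwW+2LwW'\le26LwW'.$$
Therefore the peaks with $\bar\gamma(E(t))>128Lwh_t^2$ contribute less than $W'/4$ to $W'$. The peaks of level greater than $J$ contribute less than $\epsilon/(16Lw)$. This is also less than $W'/4$, because $W'\ge W/2>\epsilon/(4Lw)$.

So the round distributes one unit of credit, and at least half of it goes to good cells. A cell receives credit only while it is closed, so its total credit is less than $\mathrm{cost}(E)+1\le2\,\mathrm{cost}(E)$. The number of rounds which do not return is thus at most $4\sum_{E\text{ good}}\mathrm{cost}(E)$, which is finite. After the roots are opened, each step uses one unit of credit. This proves the bound on $N$.

After $N'$ steps, the open cells have at most $N'$ pairs. Every cell which has received credit is determined by one of these pairs, and holds less than one unit of unused credit at the end of a round. So at most $2N'+1$ rounds have begun. By Lemma~\ref{lem:terminal}, each takes time $\mathrm{poly}(w)N'$.
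\end{proof}

\subsection{Smoothed complexity}
We now construct local gaps with few good cells. Define
$$\mu_t(u)=\min\{F(x):x_t=u\},\qquad M_t(u,v)=\min\{F(x):x_t=u,\ x_{t+1}=v\},$$
and
\begin{equation}\label{eq:gamma}
\gamma_t(u,v)=\tfrac12\big[M_t(u,v)-\mu_{t+1}(v)\big]+\tfrac12\big[M_t(u,v)-\mu_t(u)\big].
\end{equation}
The first bracket is the amount by which $M_t$ can be decreased by changing $u$ alone. The second is the corresponding amount for $v$. In particular $\gamma_t\ge0$.

That these are local gaps follows from the standard reparameterization of a chain by its min-marginals (see e.g.\ \cite{WJW}). Let $\ell_t(u)$ and $r_t(u)$ be the minima of $\sum_{s<t}\varphi_s$ and of $\sum_{s\ge t}\varphi_s$ subject to $x_t=u$. Then $\mu_t=\ell_t+r_t$, $M_t=\ell_t+\varphi_t+r_{t+1}$ and $\ell_1=r_n=0$. So $\sum_tM_t=F+\sum_{t=2}^{n-1}\mu_t$, and
$$\sum_t\gamma_t(x_t,x_{t+1})=F(x)-\tfrac12\mu_1(x_1)-\tfrac12\mu_n(x_n)\le F(x)-F_*.$$

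\begin{proposition}\label{prop:count}
Suppose that $F$ is a fixed function minus $p^Tx$, where $p$ is a $\sigma$-perturbation. Use the local gaps \eqref{eq:gamma}, and fix a link $t$ and an edge length $h=2^{-j}$ with $j\ge1$.
\begin{enumerate}
\item The expected number of good cells is at most $2e^w\big(2+190\sqrt{L/\sigma}\big)^{2w}$.
\item A cell $E$ is good with probability at most $\pi(E)=2(1025\,wLh/\sigma)^{\dim D(E)}$. The sum of $\pi(E)$ over the cells is at most $2(2+1025\,wL/\sigma)^{2w}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Condition on all blocks of $p$ other than $p_t$ and $p_{t+1}$. Then
$$M_t(u,v)=\Psi(u,v)-p_t^Tu-p_{t+1}^Tv,$$
where $\Psi$ is fixed. It is $L$-semiconcave, being a minimum of such functions. Let $\lambda=512Lwh^2$, and let $Z$ be the set where both brackets in \eqref{eq:gamma} are at most $\lambda$. If $E$ is good, then $\gamma_t\le\lambda/2$ on at least half of $D(E)$. So $Z$ contains at least half of $D(E)$.

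Each $D(E)$ is a full-dimensional cube of edge length $h$ in a face of the unit cube of link $t$. Different cells with the same face give cubes with disjoint interiors. On a face of dimension zero we use counting measure.

1. Consider a face $\Phi\times\Phi'$ whose factors have dimensions $a$ and $b$. Let $P_1(u,v)$ and $P_2(u,v)$ be the probabilities that the first and second brackets are at most $\lambda$. The first bracket depends only on $p_t$, and the second only on $p_{t+1}$. Hence $\PP((u,v)\in Z)=P_1P_2$.

If $u\in\Phi$ and the first bracket is at most $\lambda$, then $u$ is $\lambda$-optimal for $\Psi(\cdot,v)-p_t^T(\cdot)$ on $\Phi$. Put $\beta_a=(70\lambda/(a\sigma))^{a/2}$ and $\beta_0=1$. Lemma~\ref{lem:isolation} gives $\int_\Phi P_1^2\,du\le\beta_a^2$ for every $v$. Similarly, $\int_{\Phi'}P_2^2\,dv\le\beta_b^2$ for every $u$. By the Cauchy--Schwarz inequality,
$$\EE\,\vol\big(Z\cap(\Phi\times\Phi')\big)\le\beta_a\beta_b.$$
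So this face accounts for at most $2\beta_a\beta_bh^{-a-b}$ good cells in expectation. Since $(w/a)^a\le e^w$, we have $\beta_ah^{-a}\le e^{w/2}(190\sqrt{L/\sigma})^a$. A block has at most $\binom wa2^{w-a}$ faces of dimension $a$. Summing over the faces gives the claim.

2. Fix $z\in D(E)$, and a coordinate $i$ which is not constant on $D(E)$. The points $z\pm he_i$ are feasible. If $z\in Z$ then $M_t(z\pm he_i)\ge M_t(z)-\lambda$. So $h$ times the corresponding coordinate of $p$ lies in
$$\big[\Psi(z)-\Psi(z-he_i)-\lambda,\ \Psi(z+he_i)-\Psi(z)+\lambda\big].$$
By semiconcavity this interval has length at most $Lh^2+2\lambda\le1025Lwh^2$. Independence gives $\PP(z\in Z)\le\pi(E)/2$. Averaging over $z$ and applying Markov's inequality gives the first claim. The second follows because a face of dimension $a$ accounts for at most $h^{-a}$ cells.
\end{proof}

\begin{theorem}\label{thm:chain}
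Let $f$ be an $L$-semiconcave chain function with $n$ blocks of size $w$, and let $N$ be the number of steps of the algorithm.
\begin{enumerate}
\item \textbf{Correctness.} For every $p$, the algorithm returns an $\epsilon$-optimal point in time $\mathrm{poly}(w)N^2$.
\item \textbf{Smoothed complexity.} If $p$ is a $\sigma$-perturbation then, with an absolute constant $c$,
$$\EE N\le n\,\big(c(1+L/\sigma)\big)^w\log(2dL/\epsilon).$$
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim follows from \eqref{eq:correct} and Proposition~\ref{prop:charge}. For the second, every cell has cost $2(2^w+1)^2$, and $J=O(\log(2dL/\epsilon))$. Apply Proposition~\ref{prop:charge}, and sum the first part of Proposition~\ref{prop:count} over the links and levels.
\end{proof}
The algorithm does not need to know $\sigma$. By Markov's inequality, for fixed $w,L,\sigma$ it runs in time $O(\delta^{-2}d^2\log^2(2dL/\epsilon))$ with probability at least $1-\delta$.

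\section{Bounded pathwidth}\label{sec:path}
In a general path decomposition a variable may stay in arbitrarily many bags, so the bags do not form a chain of disjoint blocks. We extract such a chain and minimize over the other variables recursively. The resulting chain is non-differentiable even if $f$ is smooth. As in \cite[Appendix B]{Dym}, this does not affect the quasi-lower bound.

\paragraph{Algorithm} Let $B_1,\ldots,B_T$ be a path decomposition with non-empty bags of size at most $k$. Put $t_1=1$, and let $t_{j+1}$ be the first index after $t_j$ whose bag is disjoint from $B_{t_j}$. Let $t_n$ be the last index obtained. Put $X_j=B_{t_j}$ for $j\le n$, and put $t_{n+1}=T+1$ and $X_{n+1}=\emptyset$.

\emph{Segment $j$} consists of the bags $B_t$ with $t_j\le t<t_{j+1}$. Let $Y_j$ be the set of its variables which lie in no $X_i$. Since every variable occupies consecutive bags:
\begin{itemize}
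\item the sets $X_j$ and $Y_j$ together partition the variables;
\item every bag of segment $j$ is contained in $X_j\cup Y_j\cup X_{j+1}$;
\item every bag of segment $j$ meets $X_j$, so these bags induce a path decomposition of $Y_j$ with bags of size at most $k-1$.
\end{itemize}
Assign each term to one segment which has a bag containing its variables. Define
\begin{equation}\label{eq:reduced}
\varphi_j(x_{X_j},x_{X_{j+1}})=-p_{X_j}^Tx_{X_j}+\min_{x_{Y_j}}\Big[\sum_{\alpha\text{ in segment }j}f_\alpha(x_{I_\alpha})-p_{Y_j}^Tx_{Y_j}\Big].
\end{equation}
The sum of the $\varphi_j$ is the minimum of $F$ over all the $Y$ variables, so it is $L$-semiconcave. As a function of $x_{Y_j}$, the expression in brackets differs by a constant from a restriction of $F$. So it is $L$-semiconcave too.

We run the algorithm of Section~\ref{sec:chain} on the blocks $X_1,\ldots,X_{n+1}$, with $w=k$. To compute an entry of link $j$, we evaluate directly the terms with no variable in $Y_j$. If $Y_j$ is non-empty, we solve the remaining problem in \eqref{eq:reduced} recursively, to accuracy $\epsilon_j=\epsilon|Y_j|/(2d)$. The entry stores the point found and its value. At termination we complete the returned point by the stored points.

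\begin{theorem}\label{thm:path}
Let $f$ be $L$-semiconcave, with $m$ terms and a given path decomposition with bags of size at most $k$. Let $N$ be the total number of steps.
\begin{enumerate}
\item \textbf{Correctness.} For every $p$, the algorithm returns an $\epsilon$-optimal point. Apart from splitting the decomposition into segments, which is done once, it takes time $\mathrm{poly}(k)N^2$.
\item \textbf{Smoothed complexity.} If $p$ is a $\sigma$-perturbation then, with an absolute constant $c$,
$$\EE N\le m\,\big(ck(1+L/\sigma)\big)^{k(k+1)}\log^k(2dL/\epsilon).$$
\end{enumerate}
\end{theorem}
\begin{proof}
1. By induction on $k$, the entries have the required accuracy. The completed point has value $\hat F(y)$, so it is $\epsilon$-optimal by \eqref{eq:correct}. The calls at any one depth of the recursion, including paused calls, take at most $N$ steps together. By Proposition~\ref{prop:charge} their own running times add up to $\mathrm{poly}(k)N^2$. The depth is at most $k$.

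2. The ratio of dimension to accuracy doubles at each recursive call. So in every call $J$ is at most $J_*=\log_4(2^{k+5}kdL/\epsilon)$. Define $R_0=1$ and
$$R_i=(i+1)(2^i+1)^2\Big(1+8J_*(2+1025\,iL/\sigma)^{2i}\Big)R_{i-1}.$$
We claim that a call with bag size $i$ and $m'$ terms takes at most $m'R_i$ steps in expectation, for any fixed values of the outer variables. For $i=0$ there are no variables, and each term is evaluated once.

Let $i\ge1$, and let segment $j$ have $m_j$ terms. For a fixed cell $E$ of link $j$, the sample points are deterministic. So $\mathrm{cost}(E)$ depends only on $p_{Y_j}$, and by induction
$$\EE\,\mathrm{cost}(E)\le(2^i+1)^2(1+m_jR_{i-1}).$$
Condition on the perturbations of all $Y$ variables. This fixes all costs, and Proposition~\ref{prop:count} applies to the chain \eqref{eq:reduced}. The numbers $\pi(E)$ do not depend on the conditioning, so
$$\EE\big[\mathbf 1_{E\text{ good}}\,\mathrm{cost}(E)\big]\le\pi(E)\,\EE\,\mathrm{cost}(E).$$
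The number of links is at most the number of variables, which is at most $im'$. Hence $\sum_j(1+m_jR_{i-1})\le(i+1)m'R_{i-1}$. Proposition~\ref{prop:charge} and the bound on $\sum_E\pi(E)$ now give the claim.

The theorem follows from $\sum_{i\le k}2i=k(k+1)$ and $J_*=O(k\log(2dL/\epsilon))$.
\end{proof}

\section{Lower bounds}\label{sec:lower}
We use the classical device of hiding a well between the evaluation points \cite{NY}, applied to a fixed instance as in \cite{BCG}. For a sum of terms, the depths of many wells add up.

\begin{lemma}\label{lem:wells}
Run a certified algorithm on an instance with $C^2$ terms and $\|\nabla^2f\|\le L/2$. For some of the terms choose pairwise disjoint sets $I'_\alpha\subseteq I_\alpha$. Let $Q_\alpha$ consist of the projections onto $I'_\alpha$ of the output and of the points where $f_\alpha$ was evaluated. Then for every feasible $x$,
$$\frac L{12}\sum_\alpha\mathrm{dist}(x_{I'_\alpha},Q_\alpha)^2\le F(x)-F_*+\epsilon.$$
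\end{lemma}
\begin{proof}
Whenever the distance is positive, choose $0<r_\alpha<\mathrm{dist}(x_{I'_\alpha},Q_\alpha)$ and subtract from $f_\alpha$ the function
$$z\mapsto\frac{Lr_\alpha^2}{12}\Big(1-\frac{\|z_{I'_\alpha}-x_{I'_\alpha}\|^2}{r_\alpha^2}\Big)_+^3.$$
The function $(1-\|z\|^2)_+^3$ is $C^2$, and its Hessian has norm at most $6$. The sets $I'_\alpha$ are disjoint, so the new objective $\tilde F$ satisfies $\|\nabla^2\tilde F\|\le L$. The algorithm receives the same answers on it, and returns the same point $y$. Hence
$$F_*\le F(y)=\tilde F(y)\le\tilde F(x)+\epsilon=F(x)-\frac L{12}\sum_\alpha r_\alpha^2+\epsilon.$$
Now let the radii increase to the distances.
\end{proof}

\subsection{Chains}
\begin{theorem}\label{thm:chainlower}
Let $L\ge384\sigma$ and $\nu=\lfloor n/2\rfloor$. There is a chain function with $n$ blocks of size $w$ and $\|\nabla^2f\|\le L$ such that, for every $p\in[-\sigma/2,\sigma/2]^d$, every certified algorithm makes at least
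$$\frac\nu4\Big(\frac L{24\sigma}\Big)^w\Big\lfloor\log_{64}\frac{\nu\sigma}{2\epsilon}\Big\rfloor$$
evaluations.
\end{theorem}
\begin{proof}
Write $z_i=(x_{2i-1},x_{2i})$ for $i\le\nu$. Let the term of this link be $\sigma\|z_i-\frac12\mathbf 1\|^2$, and let the other terms be zero. If $n$ is odd, fix the last block at its optimum. Then
$$F-F_*=\sigma\sum_i\|z_i-z_i^*\|^2,\qquad z_i^*\in[\tfrac14,\tfrac34]^{2w}.$$
Apply Lemma~\ref{lem:wells} to these $\nu$ terms. It shows that the non-negative numbers
$$\Delta_i=\max_z\Big[\frac L{12}\mathrm{dist}(z,Q_i)^2-\sigma\|z-z_i^*\|^2\Big]$$
have sum at most $\epsilon$. So $\Delta_i\le2\epsilon/\nu$ for at least $\nu/2$ indices. Fix such an index.

Let $R=8^{-j}$, where $j\ge1$ and $\sigma R^2\ge2\epsilon/\nu$. Every point of the shell $R/2\le\|z-z_i^*\|\le R$ is feasible, and is within distance $R\sqrt{24\sigma/L}\le R/4$ of $Q_i$. Comparing volumes, $Q_i$ has at least $\frac34(L/(24\sigma))^w$ points whose distance from $z_i^*$ lies in $[R/4,5R/4]$. After discarding the output, at least $\frac12(L/(24\sigma))^w$ remain. These ranges of distances are disjoint for different $j$. Summing over $j$ and $i$ proves the theorem.
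\end{proof}
So for small $\epsilon$, Theorem~\ref{thm:chain} is optimal up to the value of $c$. The perturbation is essential. For $f=0$ and $p=0$, the same argument shows that half of the sets $Q_i$ come within distance $\sqrt{24\epsilon/(\nu L)}$ of every point of $[0,1]^{2w}$. For fixed $w$, this requires order $n(nL/\epsilon)^w$ evaluations.

\subsection{Trees}
On a tree, moving the root at a bounded cost can move many leaves, with a large total squared displacement. Linear couplings do not achieve this robustly, because the random forces on the leaves add up and push the upper levels to the boundary. We use oscillating couplings, which transmit displacements while keeping forces small. The construction was suggested by the instability of spin glasses on trees \cite{Thouless}.

\begin{theorem}\label{thm:tree}
For every integer $w\ge1$ and every $\eta>0$ there is $c>0$ for which the following holds for infinitely many $d$. There are $L\le d^\eta$ and a function $f$ with $\|\nabla^2f\|\le L$, whose interaction graph has treewidth $2w-1$, such that for $p$ uniform on $[-\frac12,\frac12]^d$ and $\epsilon=1$, every certified algorithm makes at least $c\,d^{1+w/8}$ evaluations in expectation. The index sets are distinct, and for $w=1$ the graph is a tree.
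\end{theorem}
\begin{proof}
We work on $[-1,1]^d$, with $p$ uniform on $[-\frac14,\frac14]^d$. Rescaling gives the stated setting and multiplies $L$ by $4$. Fix an integer $q\ge1/\eta$, and let $s$ be a large integer. Take the complete $s^8$-ary tree of depth $q$. We begin with one variable $x_v$ per node, and put
$$\kappa(t,x)=s^{-5}\,t\sin(s^2x).$$

\emph{Construction.} We define random functions $U_v,V_v$ on $[-1,1]$, starting from the leaves. Put
$$U_v=\sum_{v'\text{ child of }v}(V_{v'}-\EE V_{v'}).$$
Call $v$ \emph{regular} if $|U_v'|\le\frac18$ and $|U_v''|\le\frac18$ everywhere. If $v$ is regular, put
\begin{equation}\label{eq:V}
V_v(t)=\min_{|x|\le1}\Big[\frac{x^2}2+U_v(x)-p_vx+\kappa(t,x)\Big].
\end{equation}
Otherwise put $V_v=0$. The function $V_v$ depends only on the perturbations in the subtree of $v$.

We show by induction that these functions are $C^3$ and that, with absolute constants,
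\begin{equation}\label{eq:bounds}
|U_v'''|\le s^2,\qquad|V_v'|\le s^{-5},\qquad V_v''=O(s^{-6}),\qquad V_v'''=O(s^{-7}).
\end{equation}
Assume the first bound, and let $v$ be regular. As a function of $x$, the expression in \eqref{eq:V} has second derivative in $[\frac34,\frac54]$. Its derivative is negative at $-1$ and positive at $1$. So it has a unique minimizer $\xi=\xi_v(t)$, which is interior and is $C^2$ in $t$. Let $G(t)=1+U_v''(\xi)+\kappa_{xx}(t,\xi)\in[\frac34,\frac54]$. Implicit differentiation gives
\begin{equation}\label{eq:xi}
\xi'=-s^{-3}\cos(s^2\xi)/G,\qquad V_v'=s^{-5}\sin(s^2\xi).
\end{equation}
Moreover $G'=(U_v'''+\kappa_{xxx})\xi'+\kappa_{txx}=O(s^{-1})$, and hence $\xi''=O(s^{-4})$. It follows that
$$V_v''=s^{-3}\cos(s^2\xi)\,\xi'=O(s^{-6}),\qquad V_v'''=-s^{-1}\sin(s^2\xi)\,\xi'^2+s^{-3}\cos(s^2\xi)\,\xi''=O(s^{-7}).$$
By dominated convergence, $\EE V_v$ is $C^3$ with the same bounds. The parent $u$ has $s^8$ children, so $U_u'''=O(s)$. This completes the induction for large $s$.

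The objective is the deterministic function
$$f(x)=\sum_v\frac{x_v^2}2+\sum_{v\text{ child of }u}\big[\kappa(x_u,x_v)-(\EE V_v)(x_u)\big],$$
grouped into one term per edge. By \eqref{eq:bounds}, the absolute row sums of its Hessian are $O(s^5)$. For general $w$, take $w$ copies on disjoint variables and merge the $w$ terms of each edge. The treewidth is then $2w-1$, and $d=\Theta(s^{8q})$. Choose $L=O(s^5)$ with $L\ge12$ and $\|\nabla^2f\|\le L/2$. For large $s$ we have $4L\le d^\eta$.

\emph{All nodes are regular with probability $1-o(1)$.} At a fixed point, $U_v'$ and $U_v''$ are sums of $s^8$ independent centered variables of size $O(s^{-5})$. By Hoeffding's inequality, each exceeds $\frac1{16}$ in absolute value with probability $e^{-\Omega(s^2)}$. Both functions are $O(s^2)$-Lipschitz by \eqref{eq:bounds}. A union bound over a grid of spacing $s^{-3}$, and over the $O(s^{8q})$ nodes of all copies, proves the claim.

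On this event, \eqref{eq:V} is the dynamic programming recursion for $F$. So if the root is fixed at $t\in[-1,1]^w$, the best completion $y(t)$ is given in each copy by $y_v=\xi_v(y_u)$, where $u$ is the parent of $v$. The value of one copy is $t^2/2+U_{\mathrm{root}}(t)-p_{\mathrm{root}}t$, which varies by less than $2$. Thus
\begin{equation}\label{eq:cheap}
F(y(t))-F_*\le2w\qquad\text{for all }t\in[-1,1]^w.
\end{equation}

\emph{Many leaves follow the root.} Call $v$ \emph{slow} if it is regular and $|\cos(s^2\xi_v(0))|<\frac12$. Condition on the perturbations strictly below $v$, and suppose that $v$ is regular. Then $\xi_v(0)$ solves $\xi+U_v'(\xi)=p_v$. So it has density at most $\frac94$, supported on an interval of length at most $\frac47$. The inequality $|\cos|<\frac12$ holds on a third of each period. Hence $v$ is slow with conditional probability at most $\frac37+O(s^{-2})\le\frac12$.

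By \eqref{eq:xi}, $s^2\xi_v(t)$ varies by only $O(s^{-1})$. So if $v$ is regular and not slow, then $\xi_v'$ has constant sign and $|\xi_v'|\ge s^{-3}/4$.

Call a leaf \emph{fast} if none of the $q$ non-root nodes on its path is slow, in any copy. Revealing the perturbations from the leaves upward shows that this has probability at least $2b$, where $b=2^{-qw-1}$. So with probability at least $b$, the fraction of fast leaves is at least $b$. For large $s$, with probability at least $b/2$, all nodes are regular and there are $\Lambda\ge bs^{8q}$ fast leaves. We work on this event. For a fast leaf $v$, the map $t\mapsto y_v(t)$ acts coordinatewise, and multiplies distances in each coordinate by at least $\theta=(s^{-3}/4)^q$.

\emph{Counting evaluations.} Apply Lemma~\ref{lem:wells} to the edge terms of the fast leaves, taking $I'_v$ to be the variables of the leaf $v$. By \eqref{eq:cheap}, for every $t$,
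$$\sum_{v\text{ fast}}\mathrm{dist}(y_v(t),Q_v)^2\le2w+1.$$
So for every $t$, at least half of the fast leaves satisfy $\mathrm{dist}(y_v(t),Q_v)\le r$, where $r=\sqrt{(4w+2)/\Lambda}$. For uniformly random $t$, a given fast leaf does so with probability at most $|Q_v|(r/\theta)^w$. Therefore
$$\sum_{v\text{ fast}}|Q_v|\ge\frac\Lambda2\Big(\frac\theta r\Big)^w.$$
The output accounts for at most $\Lambda$ of these points. Since $\theta/r=\Omega(s^{-3q}s^{4q})=\Omega(s^q)$, the algorithm makes $\Omega(s^{8q+qw})=\Omega(d^{1+w/8})$ evaluations on an event of probability at least $b/2$. All constants depend only on $w$ and $q$.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
For a minor-closed class of graphs $\mathcal G$, the following are equivalent.
\begin{enumerate}
\item $\mathcal G$ has bounded pathwidth.
\item There are a constant $c$ and a certified algorithm with the following property. For every $L$-semiconcave $f$ with distinct index sets and interaction graph in $\mathcal G$, and every $\sigma$-perturbation, the expected number of evaluations is at most
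$$c\,d\,\big((1+L/\sigma)\log(2dL/\epsilon)\big)^c.$$
\end{enumerate}
\end{corollary}
\begin{proof}
With bags of size at most $k$, each index set is contained in the first bag of one of its variables. So $m\le2^kd$, and Theorem~\ref{thm:path} shows that the first statement implies the second.

Robertson and Seymour \cite{RS} proved that the graphs which exclude a fixed forest as a minor have bounded pathwidth. So if the first statement fails, $\mathcal G$ contains every tree. Theorem~\ref{thm:tree}, with $w=1$ and $\eta<1/(8c)$, then contradicts the second.
\end{proof}

\section{Conclusions and future work}
We showed that quasi-lower bounds can be used in high dimensions. After a random linear perturbation, the optimal number of evaluations for a chain is, up to a logarithm, linear in its length, and is logarithmic in the accuracy. A bound of this kind holds for a minor-closed class exactly when the class has bounded pathwidth.

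Several questions remain. Our running time is quadratic in the number of steps, because the shortest path is recomputed in each round, and we do not know whether nearly linear time is possible. The exponent $k(k+1)$ in Theorem~\ref{thm:path} is probably not optimal. We have treated only box constraints. Finally, our constants are large and we have not implemented the algorithms, so their practical performance is open.

\end{document}
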